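\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\title{How Far Fixed-Interval Buffering Can Be Improved: Order-Optimal Bounds for Poisson and Randomly Phased Periodic Traffic with Finite-Mean Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of its wakeup and storage power a sensor node can save over the optimal fixed-interval buffering scheme of Ling, Chen and Chen. Storage cost is linear in the buffered volume. The node receives Poisson data of its own, and batches from children that use their own optimal intervals with independent uniform phases. Sizes are independent, and identically distributed within each stream. For every load, every choice of finite-mean size distributions and every child bandwidth distribution, we determine up to universal constant factors the largest saving available to any scheme, even one that knows the future.

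For a pure relay, a timetable computed from the children's phases needs no such knowledge. We express its best saving, up to universal factors, through truncated $\ell_{3/2}$ norms of the bandwidth shares. With $k$ equal children the saving is $(a_*/6+o(1))k^{-1/3}\ln k$, where $a_*$ is a constant of Otto, Palmieri and Wagner. For a leaf with $n\to\infty$ packets per interval and size tail index $\alpha\in(1,2)$, the largest saving has order $n^{-2(\alpha-1)/(\alpha+1)}$, while the best fixed-size scheme saves only order $n^{1-\alpha}$.
\end{abstract}

\section{Introduction}

A battery-powered node pays for each radio wakeup, and it pays for keeping buffered data in memory. Ling, Chen and Chen~\cite{LCC} balanced these costs within two families of schemes, fixed-size and fixed-interval. They showed that the optimal fixed-interval power depends on the sizes only through their mean, and they extended the formula to a parent node in a data collection tree. This leaves open how much is lost by staying within those families. The question is concrete for a parent: its children transmit periodically, so it knows when every future batch will arrive.

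With the whole input known, choosing transmission times is the lot-sizing problem of Wagner and Whitin~\cite{WW} in reversed time. With an unknown adversarial input it is TCP acknowledgment, whose optimal competitive ratios are $2$ for deterministic and $e/(e-1)$ for randomized algorithms~\cite{DGS,KKR}. Threshold rules under random input belong to the theory of clearing systems~\cite{Stidham}. For Poisson requests of equal size, Mari et al.~\cite{Mari} proved that periodic service is within a constant factor of the offline optimum at high load. The closest work is by Lu, Ren and Liu~\cite{Lu}. For equal sizes they characterize the offline cost at each load by a convergent sum over clusters, and they show that the worst online-to-offline ratio is about $1.409$.

In this paper we estimate the \emph{difference} between fixed-interval power and optimal power, which a constant-factor comparison of the two powers does not resolve. We allow arbitrary finite-mean sizes, and a mixture of Poisson traffic with independently phased fixed-interval children. Theorem~\ref{thm:main} gives one formula for the relative saving, valid up to universal factors throughout this model. Corollary~\ref{cor:tails} evaluates it for heavy-tailed sizes at a leaf. Theorems~\ref{thm:relay} and~\ref{thm:sharp} treat timetables at a pure relay. We know of no earlier matching bounds for infinite-variance sizes or for periodic children.

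The proofs treat a schedule as an elastic curve in a random potential. Optimizing such a curve scale by scale goes back to Leighton and Shor~\cite{LS} and Ding and Wirth~\cite{DW}. We borrow the dyadic decomposition that Otto, Palmieri and Wagner~\cite{OPW} use for a Brownian potential, where every scale contributes equally. For heavy-tailed potentials, the dominance of a few large weights is familiar from directed polymers~\cite{AL}. To cover all distributions at once we chain with brackets, in the spirit of Ossiander~\cite{Oss}. We use only nested lower brackets, so only the lower tail of the input is needed, and that tail is light for every size distribution.

Section~2 sets up the model. Section~3 proves the main theorem. Section~4 compares the schemes at a leaf, and Section~5 studies a relay in a data collection tree. Section~6 concludes.

\section{Background}

Let $e^{wu}_w$ be the energy of a radio wakeup, and let $p=p^{idle}_m/b_{size}$ be the power needed to hold one byte. As in the theorems of~\cite{LCC}, storage is not rounded to whole memory banks. Reception, memory access and per-byte transmission cost the same under every schedule. We omit them, and all savings are relative to the remaining power.

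For a node of total bandwidth $\mathcal B$, the optimal interval and its power are~\cite{LCC}
\[
T^*=\sqrt{2e^{wu}_w/(p\mathcal B)},\qquad P^*=\sqrt{2e^{wu}_w\,p\,\mathcal B}.
\]
We measure time in units of $T^*$, data in units of $\mathcal BT^*$, and power in units of $P^*$. Then the bandwidth is $1$, a wakeup costs $1/2$, and holding one unit of data costs $1$ per unit time.

\begin{definition}[Traffic]\label{def:traffic}
The bandwidth is divided into shares $\beta_0\ge0$ and $\beta_1,\dots,\beta_k>0$ that sum to $1$. The node's own data form a compound Poisson stream of bandwidth $\beta_0$. Child $i$ transmits at its own optimal interval $T_i=\beta_i^{-1/2}$, with a uniformly distributed phase. Its batch sizes are nonnegative and i.i.d., with mean $y_i=\beta_i^{1/2}$. All phases, all batch sizes and the node's own stream are independent. The node is a \emph{leaf} if $k=0$, and a \emph{pure relay} if $\beta_0=0$.
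\end{definition}

Let $A(u)$ be the volume that arrives in $(0,u]$, and put $X(u)=A(u)-u$. This process has mean zero and stationary increments. Let $\nu(dy)$ be the mean number of arrivals per unit time with size in $dy$, so that $\int y\,\nu(dy)=1$. Put
\[
s=\Big(\sum_{i=1}^k y_i^3\Big)^{1/3}\le1 .
\]
The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Schedules and savings}

A transmission should always empty the buffer. A schedule on $(0,H]$ is therefore a sequence $0=t_0<\dots<t_m=H$. Define its gaps, its irregularity and its waiting time by
\[
\Delta_j=t_j-t_{j-1},\qquad D=\sum_j(\Delta_j-1)^2,\qquad w(u)=\min\{t_j-u:t_j\ge u\}.
\]
Since $\int w\,du=\frac12\sum\Delta_j^2$, its energy is
\begin{equation}\label{eq:energy}
\frac m2+\int w\,dA=H-S(t),\qquad\text{where } S(t)=-\int_{(0,H]}w\,dX-\frac D2 .
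\end{equation}

\begin{definition}[Optimal saving]
For integer $H$ let $\Phi(H)=\E\sup_tS(t)$. The \emph{optimal saving} is $G=\lim_H\Phi(H)/H=\sup_H\Phi(H)/H$.
\end{definition}

The limit exists and equals the supremum because concatenating schedules makes $\Phi$ superadditive. Emptying the buffer at time $H$ costs at most $1/2$. Hence no scheme has long-run mean power below $(1-G)P^*$, and schemes that know the input approach this value.

Integration by parts on each gap gives
\begin{equation}\label{eq:parts}
-\int_{(t_0,t_m]}w\,dX=\sum_{j=0}^{m-1}\Delta_{j+1}X(t_j)-\int_{t_0}^{t_m}X(u)\,du .
\end{equation}
Suppose $m=H=N$. Put $V(t)=\sum_{j=1}^{N-1}(X(t_j)-X(j))$, and let $Z_N$ be the value of $S$ on the unit grid $t_j=j$, so that $\E Z_N=0$. By \eqref{eq:parts} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:linear}
\big|S(t)-\big(Z_N+V(t)-D/2\big)\big|\le\sqrt{ND}\,\sup_{[0,N]}|X| .
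\end{equation}

\subsection{Scales}

Define
\[
\psi(\theta)=\int(e^{-\theta y}-1+\theta y)\,\nu(dy),\qquad\theta>0 .
\]
The function $\psi$ is convex, $\psi(\theta)/\theta$ increases from $0$ to $1$, and $\psi(\theta)/\theta^2$ decreases. We also use
\begin{equation}\label{eq:elem}
\tfrac13\min(x,x^2)\le e^{-x}-1+x\le\min(x,x^2)\qquad(x\ge0).
\end{equation}

\begin{definition}[Scale sum]\label{def:scales}
For $\ell=1,2,4,\dots$ let $\theta_\ell$ be the unique positive root of $\ell^3\psi(\theta)^2=\theta$, and let $\sigma_\ell=(\psi(\theta_\ell)/\theta_\ell^2)^{1/3}$. Let $L$ be the largest power of two with $L\sigma_L\le1$. The \emph{scale sum} is
\[
\Gamma=\sigma_1^2+\sigma_2^2+\sigma_4^2+\dots+\sigma_L^2 .
\]
\end{definition}

Informally, $\sigma_\ell$ is the amount by which it pays to stretch or shrink each of $\ell$ consecutive intervals. At scale $L$ the accumulated shift is comparable to a whole interval. Sums over $\ell$ always run over powers of two.

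The definition and the monotonicity properties of $\psi$ give
\begin{equation}\label{eq:scales}
\theta_\ell=\frac1{\ell\sigma_\ell^2},\qquad
\psi(\theta_\ell)=\frac1{\ell^2\sigma_\ell},\qquad
\frac{\psi(\theta_\ell)}{\theta_\ell}=\frac{\sigma_\ell}{\ell},\qquad
\sigma_\ell\le\sigma_{2\ell}\le2\sigma_\ell .
\end{equation}
In particular $\sigma_1<1$, so $L$ exists, and
\begin{equation}\label{eq:top}
\tfrac14<L\sigma_L\le1,\qquad L\le\theta_L<16L,\qquad 1\le L\psi(\theta_L)<4,\qquad \Gamma>\frac1{16L^2}.
\end{equation}

\subsection{Replacing the children by Poisson streams}

Let $\tilde A$ be the compound Poisson process with the same measure $\nu$. A tilde marks any quantity computed with this input. For deterministic bounded $f\ge0$ of bounded support,
\begin{equation}\label{eq:laplace}
\E\exp\Big(-\int f\,d\tilde X\Big)=\exp\int\psi(f(u))\,du .
\end{equation}

\begin{lemma}\label{lem:couple}
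We have $sL<4$. For each $H$, the inputs can be coupled so that the total variation of $A-\tilde A$ on $(0,H]$ has mean at most $2H^2s^3$.
\end{lemma}

\begin{proof}
Jensen's inequality, \eqref{eq:elem} and \eqref{eq:top} give
\[
\sum_i\min\{(Ly_i)^2,(Ly_i)^3\}\le3L\psi(L)<12 .
\]
Hence each $Ly_i<4$, and $(sL)^3<48$.

Couple child $i$ to a Poisson stream of rate $1/T_i$ with the same size law. If $H\ge T_i$, any coupling costs at most $2H\beta_i\le2H^2y_i^3$. Otherwise put $q=H/T_i$. The arrival counts are Bernoulli$(q)$ and Poisson$(q)$. They can be coupled with mean absolute difference $2(e^{-q}-1+q)\le q^2$. Give both streams the same independent sequence of uniform times and sizes. The cost is at most $y_iq^2=H^2y_i^3$. Now sum over $i$.
\end{proof}

Consequently, a mean supremum over schedules with $w\le3$ changes by at most $6H^2s^3$ when $A$ is replaced by $\tilde A$.

\section{The Optimal Saving}

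\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all traffic as in Definition~\ref{def:traffic},
\[
c\,\Gamma\le G\le C\,\Gamma .
\]
\end{theorem}

The two inequalities are proved in the next two subsections.

\subsection{A limit for every buffering scheme}

An \emph{open schedule} on $(0,H]$ is a sequence $0\le t_0<\dots<t_m$ in which $t_0\le3$, all gaps are at most $3$, and $t_m$ is the only point that is at least $H$. Define
\[
F_\kappa(H)=\E\sup_{t\text{ open}}\Big(-\int_{(0,H]}w\,dX-\kappa D\Big).
\]

\begin{lemma}\label{lem:window}
For every integer $H\ge1$, $\;G\le F_{1/2}(H)/H+C\sigma_1^2+2s^3$.
\end{lemma}

\begin{proof}
Take a schedule whose horizon is a multiple of $H$. Add every integer $j$ in the horizon for which $(j-1,j+1)$ contains no original transmission. All gaps are then at most $3$. Each added point costs $1/2$, and it shortens by at least $1$ the wait of the data arriving in $(j-1,j]$. So the mean power rises by at most $\E(\frac12-A(1))^+$. By Lemma~\ref{lem:couple}, \eqref{eq:laplace} and Markov's inequality, this is at most
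\[
2s^3+e^{\psi(\theta_1)-\theta_1/2}=2s^3+e^{1/\sigma_1-1/(2\sigma_1^2)}\le2s^3+C\sigma_1^2 .
\]
The points in $[iH,(i+1)H)$, together with the first point at or after $(i+1)H$, form a translate of an open schedule. Each gap belongs to exactly one of these. Summing over $i$ proves the claim.
\end{proof}

The next lemma is stated for a general sequence because the Appendix needs a second choice of it.

\begin{lemma}\label{lem:chain}
Let $(\sigma_\ell)$ be any positive sequence with $\sigma_\ell\le\sigma_{2\ell}\le2\sigma_\ell$. Suppose that $\theta_\ell=1/(\ell\sigma_\ell^2)$ satisfies $\psi(\theta_\ell)/\theta_\ell\le\sigma_\ell/\ell$. If $L$ is a power of two with $L\sigma_L\ge1/4$, then
\[
\tilde F_{1/4}(H)\le CL\sum_{1\le\ell\le L}\sigma_\ell^2\qquad\text{for all }H\le L .
\]
\end{lemma}

\begin{proof}
Put $N=32L$. An open schedule has $t_m-t_0\le4L$. If $m>N$, then $D\ge(m-4L)^2/m\ge24L$, while $-\int w\,d\tilde X\le\int w\,du\le3L$. Such schedules have negative value. The bound that we derive for the others is nonnegative, so we may discard them. Pad the others with unit gaps to length $N$. This changes neither $D$ nor $w$ on $(0,H]$.

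\emph{Step 1: decomposition.} Let $h_j=t_j-j$, and let $h^\ell$ interpolate $h$ linearly between multiples of $\ell$. For $1\le\ell<N$, let $J_\ell$ be the set of odd multiples of $\ell$ in $(0,N)$. For $j\in J_\ell$ put $d_j=h_j-(h_{j-\ell}+h_{j+\ell})/2$. Define
\[
e_\ell=\frac2{N\ell}\sum_{j\in J_\ell}d_j^2,\qquad
e_N=\frac{(h_N-h_0)^2}{N^2},\qquad
v_\ell=\sum_{1\le\ell'\le\ell}\sqrt{e_{\ell'}\ell'/\ell}.
\]
The increments of $h^N$ and of the functions $h^\ell-h^{2\ell}$ are mutually orthogonal. Hence $D=N\sum e_\ell$, and Young's convolution inequality gives
\begin{equation}\label{eq:young}
N\sum_{1\le\ell\le N}v_\ell^2\le CD .
\end{equation}
Let $I$ range over the $N/\ell$ blocks $[i\ell,(i+1)\ell]$. On each block, $|h-h^\ell|\le\sum_{\ell'<\ell}(\sum_{j\in J_{\ell'}\cap I}d_j^2)^{1/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_I\max_I|h-h^\ell|\le Nv_\ell,\qquad
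\sum_{j\in J_\ell}|d_j|\le Nv_\ell,\qquad
|h_N-h_0|\le Nv_N .
\end{equation}
We also use the levels $\ell=\frac12,\frac14,\dots$, for which we set $\sigma_\ell=\sigma_1$, $\theta_\ell=\theta_1/\sqrt\ell$ and $v_\ell=0$. At every level put $\delta_\ell=\ell\sigma_\ell$.

\emph{Step 2: counting.} At a level $\ell\ge1$, record the integers
\[
q_j^\ell=\lfloor h_j/\delta_\ell\rfloor\quad(\ell\mid j),\qquad
r_I=\big\lceil\max_I|h-h^\ell|/\delta_\ell\big\rceil .
\]
At a level $\ell<1$, record only $q_j^\ell$, for all $j$. An \emph{$\ell$-class} is the set of all schedules with given records at all levels from $N$ down to $\ell$.

For $\ell<N$, predict $q_j^\ell$ by $\hat q_j^\ell=\lfloor\hat h_j/\delta_\ell\rfloor$, where $\hat h$ interpolates $\delta_{2\ell}q^{2\ell}$ linearly. Put $\hat q^N_j=0$, and define
\[
c_\ell=\sum_j(1+|q_j^\ell-\hat q_j^\ell|)+\sum_I(1+r_I),\qquad
z_\ell=\sum_{\ell\le\ell'\le N}c_{\ell'} .
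\]
The prediction errors and the $r_I$ determine the class, and $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$. Therefore
\begin{equation}\label{eq:kraft}
\sum_{\ell\text{-classes}}e^{-z_\ell}\le1 .
\end{equation}
Since $\delta_{2\ell}\le4\delta_\ell$, a prediction error below level $N$ is at most $5$, plus $|d_j|/\delta_\ell$ if $j\in J_\ell$. At level $N$ we have $0\le h_0\le3$ and $\delta_N\ge1/4$. So \eqref{eq:cs} yields
\begin{equation}\label{eq:code}
\frac{c_\ell}{\theta_\ell}\le CN(\sigma_\ell^2+\sigma_\ell v_\ell)\quad(\ell\ge1),\qquad
\frac{c_\ell}{\theta_\ell}\le CN\sigma_1^2\sqrt\ell\quad(\ell<1).
\end{equation}

\emph{Step 3: lower brackets.} An $\ell$-class confines each $t_j$ with $j\in I$ to an interval of length $(1+2r_I)\delta_\ell$. For $\ell<1$ the length is $\delta_\ell$. By \eqref{eq:cs}, the sum $\omega_\ell$ of these lengths satisfies $\omega_\ell\le CN\ell(\sigma_\ell+v_\ell)$.

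Let $w_\ell$ be the pointwise infimum of $w$ over the class. It is measurable, because $u+w_\ell(u)$ is nondecreasing. Suppose $u$ lies outside all the confining intervals. Then the first index $j$ with $t_j\ge u$ is the same throughout the class, and $w(u)-w_\ell(u)$ is at most the length of the $j$th interval. Each index serves a set of $u$ of length at most $3$, and $w\le3$ everywhere. Hence
\begin{equation}\label{eq:bracket}
0\le w_N\le w_{N/2}\le\dots\le w\le3,\qquad \int_0^H(w-w_\ell)\,du\le6\omega_\ell .
\end{equation}

\emph{Step 4: summation.} Put $f_N=w_N$, and $f_\ell=w_\ell-w_{2\ell}$ for $\ell<N$. The function $f_\ell$ depends only on the $\ell$-class and takes values in $[0,3]$. By convexity, $\psi(\theta_\ell f_\ell/3)\le\psi(\theta_\ell)f_\ell/3$. Define
\[
\Xi_\ell=\sup_{\ell\text{-classes}}\Big(-\frac{\theta_\ell}3\int f_\ell\,d\tilde X-\frac{\psi(\theta_\ell)}3\int f_\ell\,du-z_\ell\Big)^+ .
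\]
By \eqref{eq:laplace}, \eqref{eq:kraft} and a union bound, $\Pr(\Xi_\ell>x)\le e^{-x}$. Thus $\E\Xi_\ell\le1$.

Because $\tilde A$ is nondecreasing, $-\int(w-w_\ell)\,d\tilde X\le6\omega_\ell$, and this tends to $0$ with $\ell$. So, for all schedules simultaneously,
\[
-\int w\,d\tilde X\le\sum_{\ell\le N}\Big(\frac{3\Xi_\ell}{\theta_\ell}+\frac{3z_\ell}{\theta_\ell}+\frac{\psi(\theta_\ell)}{\theta_\ell}\int f_\ell\,du\Big).
\]
We have $\theta_{\ell/2}\ge\sqrt2\,\theta_\ell$ at every level. The first terms therefore have total mean at most $CN\sigma_N^2$. The second terms total at most $C\sum c_\ell/\theta_\ell$, which \eqref{eq:code} controls.

For the third terms, use $\int f_N\le3L\le12N\delta_N$ and $\int f_\ell\le6\omega_{2\ell}$. The factor $\psi(\theta_\ell)/\theta_\ell$ is at most $\sigma_\ell/\ell$ for $\ell\ge1$. It is at most $\sigma_1/\sqrt\ell$ for $\ell<1$, because $\psi(\theta)/\theta^2$ decreases. By \eqref{eq:young}, the second and third terms together are at most
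\[
CN\sum_{1\le\ell\le N}(\sigma_\ell^2+\sigma_\ell v_\ell)\le\frac D4+C'N\sum_{1\le\ell\le N}\sigma_\ell^2 .
\]
Since $N=32L$ and $\sigma_{2\ell}\le2\sigma_\ell$, the lemma follows.
\end{proof}

\begin{proof}[Proof of $G\le C\Gamma$]
Apply Lemmas~\ref{lem:couple}--\ref{lem:chain} with $H=L$ and the sequence of Definition~\ref{def:scales}. They give $G\le C\Gamma+8Ls^3$. By Lemma~\ref{lem:couple} and \eqref{eq:top}, $Ls^3\le64/L^2\le C\Gamma$.
\end{proof}

\subsection{Schedules that reach the limit}

Let $Q(H)$ be defined like $\Phi(H)$, but over schedules whose gaps are at most $3$. Lemma~\ref{lem:couple} gives
\begin{equation}\label{eq:transfer}
G\ge Q(H)/H\ge\tilde Q(H)/H-6Hs^3 .
\end{equation}
Throughout this subsection, $\gamma=1/400$.

\begin{lemma}\label{lem:anti}
If $a\psi(\theta)\ge1$, then $\Pr(-\tilde X(a)\ge0.3/\theta)\ge1/30$.
\end{lemma}

\begin{proof}
Decrease $\theta$ until $a\psi(\theta)=1$; this only strengthens the claim. The variable $Y=e^{-\theta\tilde X(a)}$ has $\E Y=e$. Also $\E Y^2\le e^4$, because $\psi(2\theta)\le4\psi(\theta)$. The Paley--Zygmund inequality gives $\Pr(Y\ge e/2)\ge1/(4e^2)>1/30$, and $\ln(e/2)>0.3$.
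\end{proof}

\begin{lemma}\label{lem:multi}
$\tilde Q(2L)/(2L)\ge c\Gamma-C/L^2$.
\end{lemma}

\begin{proof}
Group the scales $1\le\ell\le L$ by $\log_2\ell$ modulo $12$. Some group $\mathcal L$ has $\Gamma'=\sum_{\ell\in\mathcal L}\sigma_\ell^2\ge\Gamma/12$. Start from the unit grid on $(0,2L]$, and process the scales in $\mathcal L$ in decreasing order.

At scale $\ell$, divide the indices into $L/\ell$ blocks of length $2\ell$. A block with centre $j_0$ has the tent $\phi_j=\gamma\sigma_\ell(\ell-|j-j_0|)^+$. Call the block \emph{successful} if subtracting its tent from the current schedule increases $\tilde V$ by at least $0.3\gamma/\theta_\ell$. Subtract the tents of all successful blocks. In total, no point moves by more than $\gamma\sum_{\ell\le L}\ell\sigma_\ell\le2\gamma$.

Fix any schedule that could be current at the start of scale $\ell$. The intervals $(t_j-\phi_j,t_j]$ are disjoint. The changes in $\tilde V$ for different blocks are therefore independent, and each has the law of $-\tilde X(a)$ with $a=\sum_j\phi_j=\gamma\ell^2\sigma_\ell$. Since $a\psi(\theta_\ell/\gamma)\ge a\psi(\theta_\ell)/\gamma=1$, each block succeeds with probability at least $1/30$.

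The actual current schedule depends on the input. However, it lies in a deterministic family of at most $2^{L/(4095\ell)}$ schedules. By Hoeffding's lemma and the sub-Gaussian maximal inequality~\cite{BLM}, the \emph{minimum} number of successes over this family has mean at least
\[
\frac L\ell\Big(\frac1{30}-\sqrt{\frac{\ln2}{8190}}\Big)\ge\frac L{60\ell}.
\]
So the final schedule has $\E\tilde V\ge\gamma L\Gamma'/200$. The tents have orthogonal increments, which gives $D\le2\gamma^2L\Gamma'$.

By symmetrization and L\'evy's inequality, followed by \eqref{eq:laplace} and \eqref{eq:top},
\[
\E\sup_{[0,2L]}|\tilde X|\le4\E|\tilde X(2L)|=8\E\tilde X(2L)^-\le8e^{2L\psi(\theta_L)}/\theta_L\le C/L .
\]
Now \eqref{eq:linear} gives $\tilde Q(2L)\ge\gamma L\Gamma'/400-C\sqrt{\Gamma'}\ge cL\Gamma-C/L$.
\end{proof}

It remains to absorb the loss $C/L^2$. This needs one argument for Poisson input and another for periodic input.

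\begin{lemma}\label{lem:single}
$\tilde Q(9600L)\ge c/L$.
\end{lemma}

\begin{proof}
Put $R=3200L$. Compare the unit grid on $(0,3R]$ with $t_j=j+h_j$. Here $h$ rises linearly from $0$ to $1/2$ on $[0,R]$, stays constant on $[R,2R]$, and falls linearly to $0$ on $[2R,3R]$. Then $D/2=1/(4R)$.

Let $f$ be the waiting time of $t$ minus that of the grid. Both noise terms in \eqref{eq:energy} have mean zero. So the better of the two schedules has mean saving at least $\frac12\E|\int f\,d\tilde X|-1/(4R)$.

We have $f=-1/2$ on $(j,j+\frac12]$ for $R\le j<2R$. Conditioning on the input in these intervals gives $\E|\int f\,d\tilde X|\ge\frac12\E|\tilde X(R/2)|$. By Lemma~\ref{lem:anti} and \eqref{eq:top}, $\E|\tilde X(R/2)|\ge1/(1600L)$. Hence $\tilde Q(3R)\ge1/(12800L)$.
\end{proof}

\begin{lemma}\label{lem:children}
$G\ge cs^2$.
\end{lemma}

\begin{proof}
Assume $s>0$, and put $R=\lceil1/s\rceil\le2/s$. Since $T_i\ge1/s$, each child transmits at most four times in $(0,2R]$. Compare the unit grid with
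\[
t_j=j-\gamma(1-|j-R|/R),\qquad0\le j\le2R,
\]
which has $D/2=\gamma^2/R$. Let $f$ again be the difference of the waiting times. The set $\Omega=\bigcup_j(t_j,j]$ has length $\gamma R$. On $\Omega$ we have $1-\gamma\le f\le1$, and elsewhere $-\gamma\le f\le0$. Also $\int f\,du=D/2$.

Let $\xi_i$ be the sum of $f$ over the transmission times of child $i$. Then $0\le\E\xi_i\le\gamma^2$, and
\[
Y:=\E\Big[\int f\,dX\Bigm|\text{phases}\Big]=\sum_iy_i(\xi_i-\E\xi_i).
\]
Child $i$ transmits in $\Omega$ with probability at least $\gamma R/(4T_i)$. In that event $\xi_i-\E\xi_i\ge1/2$. So $v=\E Y^2\ge\gamma Rs^3/16\ge\gamma s^2/16$.

The summands of $Y$ are independent and bounded by $5s$. Hence $\E Y^4\le3v^2+25s^2v$, and H\"older's inequality gives
\[
\E|Y|\ge\frac{v^{3/2}}{(\E Y^4)^{1/2}}\ge\frac v{\sqrt{3v+25s^2}}\ge\frac{\gamma s}{100}.
\]
Choose the schedule whose conditional mean saving, given the phases, is larger. This yields $\Phi(2R)\ge\gamma s/200-\gamma^2s=\gamma s/400$. Divide by $2R\le4/s$.
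\end{proof}

\begin{proof}[Proof of $G\ge c\Gamma$]
By \eqref{eq:transfer} and Lemma~\ref{lem:single}, $G\ge(c-C(sL)^3)/L^2$. This gives $G\ge c/L^2$ when $sL$ is below a small universal constant. Otherwise Lemma~\ref{lem:children} gives the same conclusion. Now \eqref{eq:transfer}, Lemma~\ref{lem:multi} and $sL<4$ give
\[
G\ge c\Gamma-C/L^2\ge c\Gamma-C'G .
\]
This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Performance Comparison at a Leaf}

We first compute the saving $G^{FS}$ of the best fixed-size scheme. The method is the standard renewal analysis of clearing systems~\cite{Stidham}.

\begin{proposition}\label{prop:fs}
At a leaf, for every finite-mean size distribution, $G^{FS}\asymp\psi(1)$. In particular, $G^{FS}>0$.
\end{proposition}

\begin{proof}
Let $U(x)=\int_0^\infty\Pr(A(u)\le x)\,du$ be the mean time needed to exceed $x$. The measure $dU$ includes the atom at $0$. By renewal reward, the threshold $b$ has power
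\[
\Big(\frac12+\int_{[0,b)}x\,dU\Big)\Big/\int_{[0,b)}dU .
\]
Let $g$ solve $\int(g-x)^+dU=\int_0^gU(x)\,dx=\frac12$. The displayed power is at least $g$, with equality at $b=g$. Thus $G^{FS}=1-g$.

Put $\bar\nu(x)=\int(y-x)^+\nu(dy)$. This function decreases, and $\int_0^1\bar\nu\asymp\psi(1)$ by \eqref{eq:elem}. Wald's identity equates $U(x)-x$ with the mean overshoot $\int_{[0,x]}\bar\nu(x-z)\,dU(z)$. Integrating over $[0,g]$ gives
\begin{equation}\label{eq:fs}
\frac{1-g^2}2=\int_0^gU(g-x)\,\bar\nu(x)\,dx>0 .
\end{equation}
If $g\ge1/2$, then $U(x)\ge x$ gives $1-g\ge c\psi(1)$. If $g<1/2$, this bound holds because $\psi(1)<1$.

For the reverse bound we may assume $\psi(1)\le1/2$. Since $(g-x)^+\le ge^{-x}$ and $\int e^{-x}dU=1/(1-\psi(1))$, we have $g\ge1/4$. Integrating $U(g)\le U(x)+U(g-x)$ over $[0,g]$ gives $U(g)\le1/g\le4$. So \eqref{eq:fs} yields $1-g\le C\psi(1)$.
\end{proof}

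Thus the best fixed-size scheme beats the fixed-interval scheme for every size distribution. The opposite conclusion is drawn in~\cite{LCC} for sizes of high variance. The storage energy there is computed as if the sizes in a batch were independent of their number, which fails under a size threshold.

\begin{corollary}\label{cor:tails}
Fix the law of the packet size $Y$ at a leaf. Let $n=\lambda T^*\to\infty$, where $\lambda$ is the packet rate. The savings have the following orders, with constants depending only on the law of $Y$.
\[
\begin{array}{l|l|l}
\text{size distribution}&\text{optimal saving }G&\text{fixed-size saving }G^{FS}\\\hline
\Pr(Y>y)=\Theta(y^{-\alpha}),\ 1<\alpha<2&n^{-2(\alpha-1)/(\alpha+1)}&n^{1-\alpha}\\
\Pr(Y>y)=\Theta(y^{-2})&n^{-2/3}(\ln n)^{5/3}&n^{-1}\ln n\\
\E Y^2<\infty&n^{-2/3}\ln n&n^{-1}
\end{array}
\]
\end{corollary}

\begin{proof}
In this proof constants may depend on the law of $Y$. The measure $\nu$ is $n$ times the law of $Y/(n\E Y)$. By \eqref{eq:elem}, for $\theta\le n$ the function $\psi(\theta)$ has order
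\[
n^{1-\alpha}\theta^\alpha,\qquad n^{-1}\theta^2\ln(en/\theta),\qquad n^{-1}\theta^2
\]
in the three cases. Proposition~\ref{prop:fs} gives the last column. In each case $1\le\theta_L\le\theta_1\le Cn^{2/3}$, so these estimates hold at every scale.

In the first case, $\theta_L\psi(\theta_L)\asymp1$ gives $L\asymp n^{(\alpha-1)/(\alpha+1)}$. The terms $\sigma_\ell^2\asymp\sigma_L^2(\theta_L/\theta_\ell)^{2(2-\alpha)/3}$ decay geometrically below scale $L$. Hence $\Gamma\asymp L^{-2}$.

In the other two cases, all the $\sigma_\ell^3$ with $\ell\le L$ have order $n^{-1}\ln n$ and $n^{-1}$ respectively. The number of scales has order $\ln n$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

In all three cases the fixed-size scheme obtains a vanishing fraction of the saving available with knowledge of the future. For $\alpha<2$, the largest scale alone determines the order of that saving.

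\section{Effect of Child Bandwidths in a Data Collection Tree}

Consider a pure relay. A \emph{timetable} is a schedule that depends only on the children's phases. The relay can follow it after hearing each child once. Energy is linear in the sizes, so the mean power of a timetable depends on the batches only through their means. Timetables therefore share the insensitivity to size variation that motivates the fixed-interval scheme.

The best saving $G^{TT}(\beta)$ over timetables is thus the optimal saving for constant batches $y_i$. For that input,
\begin{equation}\label{eq:relaypsi}
\psi(\theta)=\sum_iy_i(e^{-\theta y_i}-1+\theta y_i)\le s^3\theta^2 .
\end{equation}
Write $\|\beta\|=(\sum_i\beta_i^{3/2})^{2/3}=s^2$. Let $\beta^{(j)}$ be the vector $\beta$ with all entries larger than $4^{-j}\|\beta\|$ deleted. Note that $\beta^{(0)}=\beta$.

\begin{theorem}\label{thm:relay}
For a pure relay as in Definition~\ref{def:traffic}, with any number of children and any bandwidth shares $\beta$,
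\[
G^{TT}(\beta)\asymp\sum_{j=0}^{J}\|\beta^{(j)}\|,\qquad J=\big\lfloor\log_4(1/\|\beta\|)\big\rfloor .
\]
Moreover, if $\beta$ is majorized by $\beta'$, then $G^{TT}(\beta)\le C\,G^{TT}(\beta')$.
\end{theorem}

\begin{proof}
Put $a(\theta)=(\psi(\theta)/\theta^2)^{2/3}$, so that $\Gamma=\sum_{\ell\le L}a(\theta_\ell)$. A bounded factor in $\theta$ changes $a$ by a bounded factor, and $2\le\theta_\ell/\theta_{2\ell}\le8$. By \eqref{eq:relaypsi}, $\sigma_\ell\le s$. Together with Lemma~\ref{lem:couple} and \eqref{eq:top}, this gives $\theta_L\asymp1/s$ and $\theta_1\ge s^{-2}$. Hence $\Gamma$ is comparable to the sum of $a(2^j/s)$ over $j\ge0$ with $2^j/s\le\theta_1$.

For $\theta\le\theta_1$ we have $\psi(\theta)^2\le\theta$, that is, $a(\theta)\le1/\theta$. So the terms with $j>J$ total at most $2s^2=2\|\beta^{(0)}\|$.

For the remaining terms, \eqref{eq:elem} gives
\[
a(2^j/s)^{3/2}\asymp\sum_iy_i^3\min\{1,2^{-j}s/y_i\}.
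\]
Group the $y_i$ by dyadic size, and use the subadditivity of $x^{2/3}$. This yields
\[
c\|\beta^{(j)}\|\le a(2^j/s)\le C\sum_{r=0}^j2^{-2(j-r)/3}\|\beta^{(r)}\| .
\]
Summing over $j\le J$ and applying Theorem~\ref{thm:main} proves the first claim.

For the second claim, regard a summand in \eqref{eq:relaypsi} as a function of $\beta_i$. With $z=\theta\sqrt{\beta_i}$, its derivative is
\[
\theta\Big(1-\frac{e^{-z}}2-\frac{1-e^{-z}}{2z}\Big),
\]
which increases with $z$. The summand is therefore convex, and passing from $\beta$ to $\beta'$ cannot decrease $\psi$~\cite{MO}. It cannot increase any $\theta_\ell$, so by \eqref{eq:scales} it cannot decrease any $\sigma_\ell$. Finally, \eqref{eq:top} gives $\Gamma\asymp\sum_{\ell\ge1}\min(\sigma_\ell,1/\ell)^2$, which is monotone in the $\sigma_\ell$.
\end{proof}

The saving always lies between $c\|\beta\|$ and $C\|\beta\|\ln(e/\|\beta\|)$, and both ends occur. If one child has share $b$ and the rest is spread sufficiently thinly, the saving has order $b$. If $k$ children have equal shares, no entry is deleted for $j\le J$, and the saving has order $k^{-1/3}\ln(2k)$.

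Ling, Chen and Chen showed that equal shares maximize the parent's power, through the cost of receptions. Theorem~\ref{thm:relay} adds that, up to a constant factor, equal shares also leave the least to gain from a timetable. In this case the leading constant can be identified.

\begin{theorem}\label{thm:sharp}
For a pure relay as in Definition~\ref{def:traffic}, with $k$ children of equal bandwidth,
\[
G^{TT}=\Big(\frac{a_*}6+o(1)\Big)k^{-1/3}\ln k\qquad(k\to\infty),
\]
where $a_*>0$ is the constant of Theorem~\ref{thm:opw}.
\end{theorem}

The Appendix states Theorem~\ref{thm:opw}, which is due to~\cite{OPW}, and derives Theorem~\ref{thm:sharp} from it.

\section{Conclusion and Future Work}

In the model of Section~2, the scale sum $\Gamma$ determines up to universal factors how far fixed-interval buffering can be improved. At a leaf the optimal saving assumes knowledge of future arrivals. At a pure relay the savings of Theorems~\ref{thm:relay} and~\ref{thm:sharp} need only the children's phases. Our constants are not optimized, and the savings concern only the part of the power that the node's own schedule controls.

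Two questions remain. The first is to find the leading constant for regularly varying size tails. The second is to allow batch sizes that are correlated over time, as they are when the children are themselves relays.

\section*{Appendix}

Call $h\in\mathbb R^{\{0,\dots,N\}}$ \emph{pinned} if $h_0=h_N=0$, and put $\mathcal D(h)=\sum_j(h_j-h_{j-1})^2$.

\begin{theorem}[{Otto, Palmieri and Wagner~\cite[Theorem 2]{OPW}}]\label{thm:opw}
Let $W_1,W_2,\dots$ be independent two-sided standard Brownian motions, and let
\[
M_N=\max_{h\text{ pinned}}\Big(\sum_{j=1}^{N-1}W_j(h_j)-\frac12\mathcal D(h)\Big).
\]
There is a constant $a_*\in(0,\infty)$ such that $M_N/(N\ln N)\to a_*$ in $L^1$ as $N\to\infty$ through powers of two.
\end{theorem}

Suppose the $W_j$ have variance $s^3$ per unit length and the penalty is $\kappa\mathcal D$. By Brownian scaling, the maximum then has the law of $(2\kappa)^{-1/3}s^2M_N$.

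We use two further standard facts.
\begin{enumerate}
\item[(i)] By the Koml\'os--Major--Tusn\'ady approximation~\cite[Section 7.5]{EK}, a unit-rate Poisson process $\Pi$ and a Brownian motion $W$ can be coupled so that $\E\sup_{u\le T}|\Pi(u)-u-W(u)|\le C\ln T$ for $T\ge2$.
\item[(ii)] Let each of $Y_1,\dots,Y_r$ be an integrable supremum of a Gaussian process, not necessarily centred, whose variances are at most $v$. Gaussian concentration~\cite{BLM} gives $\E\max_iY_i\le\max_i\E Y_i+\sqrt{2v\ln r}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $s=k^{-1/6}$, and every batch may be taken to have size $s^3$. Put $\Lambda=\ln(1/s)$ and $\varepsilon=s\sqrt\Lambda$. Fix a small universal $\zeta\le1/2$, and choose a power of two $N$ with $\zeta/2<N\varepsilon\le\zeta$. Then $\ln N\sim\Lambda$, and $s^2N\ln N$ has order $\zeta\varepsilon$. By Lemma~\ref{lem:window}, \eqref{eq:transfer} and $\sigma_1\le s$, it suffices to prove
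\begin{equation}\label{eq:goal}
F_{1/2}(N-1)\le s^2\E M_N+o(\varepsilon),\qquad Q(N)\ge s^2\E M_N-o(\varepsilon).
\end{equation}
Note that $s^{3/2}\sqrt{N\Lambda}\le s\Lambda^{1/4}=o(\varepsilon)$.

\emph{Step 1: Brownian input.} Passing to Poisson input changes $F_\kappa(N-1)$ and $Q(N)$ by at most $6N^2s^3=o(\varepsilon)$. We have $\tilde X(u)=s^3(\Pi(u/s^3)-u/s^3)$. Every waiting time involved is bounded by $3$ and has total variation $O(N)$. By (i) and integration by parts, passing on to the input $s^{3/2}W$ costs $O(Ns^3\Lambda)=o(\varepsilon)$. From now on $X=s^{3/2}W$.

\emph{Step 2: irregular schedules.} Let $L'$ be a power of two in $(1/(2\varepsilon),1/\varepsilon]$. By \eqref{eq:relaypsi}, the sequence $\max(s,\ell/L'^2)$ satisfies the hypotheses of Lemma~\ref{lem:chain}, with $L'$ in place of $L$. That lemma and Step~1 give, for large $k$,
\[
F_{1/4}(N-1)\le CL'(s^2\Lambda+L'^{-2})+o(\varepsilon)\le C_0\varepsilon,
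\]
where $C_0$ does not depend on $\zeta$.

Put $D_0=1/(100N)\ge\varepsilon/(100\zeta)$. Let $Y_0$ be the supremum of $-\int w\,dX-D/2$ over open schedules with $D>D_0$. For small $\zeta$ we get $\E Y_0\le C_0\varepsilon-D_0/4\le0$.

\emph{Step 3: the upper bound.} An open schedule on $(0,N-1]$ with $D\le D_0$ has at most $N$ gaps, because any $N$ of its gaps sum to at least $N-1/10$. Pad it to exactly $N$ gaps. Then $\sum|\Delta_j-1|\le1/10$ and $|t_j-j|\le3.1$. The intervals $(0,t_0]$ and $(N-1,t_N]$ meet a bounded number of gaps. So \eqref{eq:parts} gives
\[
-\int_{(0,N-1]}w\,dX\le V(t)+|Z_N|+C\sup_{[0,N+4]}|X| .
\]
The last two terms have mean $O(s^{3/2}\sqrt N)=o(\varepsilon)$.

Write $t=g+h$, where $g$ is affine in $j$ and $h$ is pinned. Then $\mathcal D(h)\le D\le D_0$, and so $|h_j|\le1/10$. Round $g_0$ and $g_N$ up to multiples of $N^{-2}$. This leaves $O(N^4)$ possible sequences $g$. By the Brownian modulus of continuity, the largest resulting change in $V$ has mean $O(s^{3/2}\sqrt\Lambda)=o(\varepsilon)$.

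For each rounded $g$, put
\[
Y_g=\sup\{V(g+h)-\tfrac12\mathcal D(h): h\text{ pinned},\ \mathcal D(h)\le D_0\}.
\]
The processes $x\mapsto X(g_j+x)-X(g_j)$, for $|x|\le1/10$ and $0<j<N$, use disjoint time intervals. They are therefore independent two-sided Brownian motions. Since $\E V(g)=0$, we obtain $\E Y_g\le s^2\E M_N$.

The Gaussian variables that define $Y_0$ and the $Y_g$ have variance at most $Cs^3N$. Applying (ii) proves the first inequality in \eqref{eq:goal}.

\emph{Step 4: the lower bound.} Take $g_j=j$. By \eqref{eq:linear}, $Q(N)\ge\E Y_g-o(\varepsilon)$. Extend the $N-1$ Brownian pieces independently to the whole line. Let $M^\kappa$ be the maximum over all pinned $h$ with penalty $\kappa\mathcal D$. Since $Y_g\ge0$,
\[
M^{1/2}\le Y_g+(M^{1/4}-D_0/4)^+ .
\]
By Theorem~\ref{thm:opw}, $M^{1/4}/(s^2N\ln N)\to2^{1/3}a_*$ in $L^1$. For large $k$ we have $s^2N\ln N\le\zeta\varepsilon$. For small $\zeta$ we have $D_0/4\ge2a_*\zeta\varepsilon$. So the last term has mean $o(\varepsilon)$. As $\E M^{1/2}=s^2\E M_N$, the second inequality in \eqref{eq:goal} follows.

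Hence $G^{TT}\sim a_*s^2\Lambda=(a_*/6)k^{-1/3}\ln k$.
\end{proof}

\end{document}
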